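# From Validity to Sharpness: Exact Asymptotic Size of Blockwise Classifier Two-Sample Tests under Diverging Sample Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under severe sample imbalance, a classifier two-sample test can be run on $Q$ balanced blocks and the blockwise $p$-values merged. Zhou and Yu (2026) proved that this test, IAD-C2ST, and its train–test symmetrization, EIAD-C2ST, have asymptotic size at most $\alpha$ when $\log Q=o(n^{1/3})$, where $n$ is the held-out minority sample size. We determine how far this guarantee can be improved.

We let $Q\to\infty$, randomize the two train–test orientations independently, and take the worst case over learners whose null prediction rates lie in a fixed interval $[\pi_0,1-\pi_0]$. If $\log Q/n^{1/3}\to\tau\in[0,\infty]$, the two worst-case sizes converge to $\min\{1,\alpha M_\tau\}$ and $\min\{1,\frac23\alpha M_\tau\}$. The constant $M_\tau$ is explicit, equals one at $\tau=0$, and is larger otherwise. The growth condition is therefore necessary for IAD-C2ST. Under that condition, Hommel's factor $3/2$ in EIAD-C2ST can be replaced by $1$, and by nothing smaller.

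For $\tau=0$, we also study the rule that rejects when either orientation has $p$-value at most $a$, or both have $p$-value at most $b\ge a$. To first order as $b\to0$, its limiting worst-case size is $2a+2b/\log(1/b)$, compared with $a+b$ under arbitrary dependence. The lower bounds come from random decision stumps and noisy linear classifiers.

## 1 Introduction

Studies of fraud, rare diseases and system failures often compare a small sample of cases with a much larger reference sample. When the observations are graphs, images or text, a convenient approach is to train a classifier and test whether its held-out accuracy exceeds chance (Lopez-Paz and Oquab, 2017; Kim et al., 2021). Calibration is delicate in these applications. It must hold for learners that are too complicated to analyze, yet any unnecessary correction wastes scarce minority observations.

Zhou and Yu (2026) designed such a test for severe imbalance. Their IAD-C2ST divides the majority training sample into $Q$ blocks, fits one balanced classifier per block, and merges the $p$-values by the exchangeable harmonic rule of Gasparin, Wang and Ramdas (2025). Their EIAD-C2ST repeats the construction with the two halves of the data swapped. It then applies the rule of Hommel (1983), which is $3/2$ times the rule of Simes (1986). They prove asymptotic validity under a growth condition on $Q$, and show that $3/2$ is the smallest worst-case inflation within their family of combination rules. Their results leave open whether the condition and the factor are needed.

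General merging theory does not settle this question. Hommel's factor is necessary for arbitrary pairs of $p$-values (Vovk, Wang and Wang, 2022), and hence, by symmetrization, for arbitrary exchangeable pairs. Nor can the two orientations be treated as independent, since dependence between folds can persist under the null (Fava, 2026; He and Yan, 2026). That dependence can be estimated by resampling under further conditions (Guo and Shah, 2023; Fava, 2026). Hommel's test can also be improved with an external uniform variable (Xu and Ramdas, 2023). We instead keep the fitted procedure unchanged and ask which fixed thresholds it supports.

Our key observation is that the blockwise $p$-values remain exchangeable *conditionally on the data*. The harmonic rule reads them in order, so it already carries its own randomization. This restricts the joint law of the two orientations, however strongly the learner couples them. We obtain three results.

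1. **Exact limiting size.** For nondegenerate classifiers, independent randomization and $Q\to\infty$, we find the worst-case size of both tests at every level and every limiting value of $\log Q/n^{1/3}$. In the regime of Zhou and Yu, it is $\alpha$ for IAD-C2ST and only $2\alpha/3$ for EIAD-C2ST.

2. **A finite-sample reduction of Hommel's factor.** With independent randomization and exactly valid blockwise $p$-values, $3/2$ can be replaced by an explicit smaller constant for every $Q\ge2$. This constant tends to $1$.

3. **Sharp thresholds for corroborating evidence.** In the setting of the first result with $\log Q=o(n^{1/3})$, both orientations fall below $b$ with limiting worst-case probability $(2+o(1))\,b/\log(1/b)$ as $b\to0$. At small levels, the threshold for their agreement can thus be raised from order $\alpha$ to order $\alpha\log(1/\alpha)$, and no further.

Several ingredients come from earlier work. The finite-sample bound combines the exchangeable Markov inequality (Ramdas and Manole, 2023) with the argument behind e-value weighting (Ignatiadis, Wang and Ramdas, 2024). The scale $n^{1/3}$ and the cubic tail correction are familiar for Student statistics in multiple testing (Fan, Hall and Yao, 2007; Liu and Shao, 2014). The third result uses Lindeberg's method for log-partition functions (Chatterjee, 2005) and Gaussian symmetrization (Betta et al., 2002; Cianchi, Musil and Pick, 2023). Its logarithmic gain is related to the regularization phenomenon studied by Talagrand (1989) and Eldan and Lee (2018).

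Section 2 describes the procedures, Section 3 states the results, and Section 4 evaluates them numerically. Section 5 concludes. All proofs are in the Appendices.

## 2 Methods

The data $\mathcal D$ consist of two halves, each with $n$ minority and $m$ majority observations. Under $H_0$, all observations are i.i.d. from a distribution $\mathcal P$. Write

$$Q=\lfloor m/n\rfloor\ge2,\qquad \ell=\log Q,\qquad C=\ell+\log\ell+1 .$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and let $Z\sim N(0,1)$.

For a classifier $f$ with values in $\{\pm1\}$, let $\hat\pi_X$ and $\hat\pi_Y$ be the fractions of held-out minority and majority observations that it labels $-1$. Set

$$T_f=\frac{\hat\pi_Y-\hat\pi_X}{\sqrt{\hat\pi_X(1-\hat\pi_X)/n+\hat\pi_Y(1-\hat\pi_Y)/m}},\qquad p_f=\bar\Phi(T_f).$$

This is the statistic of Zhou and Yu with its sign reversed. If the denominator vanishes, $p_f$ is $0$ for a positive numerator and $1$ otherwise.

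In one orientation, $Q$ classifiers are fitted on one half and evaluated on the other. Their $p$-values $p_1,\dots,p_Q$ are merged into

$$P=\min_{1\le s\le l\le Q}\Big(\frac{lC}{s}+1\Big)H_{l,s},\tag{1}$$

where $H_{l,s}$ is the harmonic mean of the $s$ smallest among $p_1,\dots,p_l$. The two orientations give $P_1$ and $P_2$, with minimum $P_{\min}$ and maximum $P_{\max}$. Define

$$p_{\rm IAD}=P_1,\qquad p_{\rm Simes}=\min\{2P_{\min},P_{\max}\},\qquad p_{\rm EIAD}=\min\{1,\tfrac32p_{\rm Simes}\}.$$

The last expression is EIAD-C2ST with the weight $w=1/3$ that Zhou and Yu select.

### 2.1 The Impact of Blockwise Randomization

For $t\in(0,1)$, put

$$\psi_t(p)=\min\{(t/p-1)_+/C,\;Q\}.$$

The $(l,s)$ term of (1) is at most $t$ exactly when the $s$ largest values of $t/p_q-1$, $q\le l$, sum to at least $lC$. Optimizing over $s$ gives

$$P\le t\iff \sum_{q\le l}\psi_t(p_q)\ge l\ \text{ for some } l\le Q.\tag{2}$$

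The truncation at $Q$ does not change this event.

If the $p_q$ are exchangeable given $\mathcal D$, the exchangeable Markov inequality therefore yields

$$\mathbb P(P\le t\mid\mathcal D)\le\mathbb E[\psi_t(p_1)\mid\mathcal D].\tag{3}$$

The right side is close to linear in $t$ when $Q$ is large. This is what allows the thresholds of the Simes rule to be controlled together.

### 2.2 Two-Threshold Combination Rules

For $0\le a\le b<1$, consider the rejection region

$$\mathcal R_{a,b}=\{P_{\min}\le a\ \text{ or }\ P_{\max}\le b\}.$$

EIAD-C2ST uses $(a,b)=(\alpha/3,2\alpha/3)$, and the Simes rule uses $(\alpha/2,\alpha)$. For arbitrarily dependent valid $p$-values, the worst-case probability of this region is $\min\{1,a+b\}$. The family considered by Zhou and Yu is the line $a+b=\alpha$.

Raising the thresholds requires no further training and can only increase power. In particular, the Simes rule retains every power guarantee of EIAD-C2ST.

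## 3 Theoretical Properties

All probabilities in the theorems are computed under $H_0$.

**Assumption 1 (Conditional Exchangeability).** Given $\mathcal D$, the two vectors of fitted classifiers are independent, each is exchangeable, and the law of each depends only on its own training half.

This holds for the procedure of Zhou and Yu, with or without representation amortization, when the partition and seeds are drawn afresh in each orientation. Indeed, for fixed data, permuting the block labels and block seeds preserves their joint law and permutes the classifiers. Reusing seeds across orientations is not covered.

**Assumption 2 (Nondegenerate Predictions).** For a fixed $\pi_0\in(0,1/2)$, every fitted classifier almost surely satisfies $\pi_0\le\mathcal P(f=-1)\le1-\pi_0$.

This is their Assumption 3. Our first result does not need it, and allows any number $K$ of runs.

**Theorem 1 (Finite-Sample Size).** *Let $P_1,\dots,P_K$ be obtained by (1) from $K$ vectors of blockwise $p$-values. Suppose that, given $\mathcal D$, these vectors are independent and each is exchangeable. Suppose also that every blockwise $p$-value has distribution function at most $F$. Then, for $\alpha\in(0,1)$, the order statistics satisfy*

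$$\mathbb P\Big(\min_{k\le K}\frac{KP_{(k)}}k\le\alpha\Big)\le\frac1C\int_0^{KQC}F\Big(\frac{\alpha}{1+v}\Big)\,dv.\tag{4}$$

*In particular, for $K=2$ and $F(y)=y$, the quantity $\kappa_Q\,p_{\rm Simes}$ is a valid $p$-value, where*

$$\kappa_Q=\frac{\log(1+2QC)}{C}.$$

*We have $\kappa_Q<3/2$ for every $Q\ge2$, and $\kappa_Q\to1$ as $Q\to\infty$.*

The choice $F(y)=y$ is available if $p_f$ is replaced by the one-sided Fisher exact $p$-value. No condition on $n$, $Q$ or the prediction rates is then needed.

From now on we keep the original $p_f$. For a rejection region $\mathcal R$, let $\mathrm{Size}_n(\mathcal R)$ be the supremum of its probability over all sample spaces, null distributions and learners satisfying Assumptions 1–2. Define

$$\gamma_0=\frac{1-2\pi_0}{\sqrt{\pi_0(1-\pi_0)}},\qquad M_\tau=\int_0^1\exp\Big\{\frac{\gamma_0}{3}(2\tau u)^{3/2}\Big\}\,du,\qquad M_\infty=\infty .$$

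**Theorem 2 (Exact Asymptotic Size).** *Let $n,Q\to\infty$ with $\log Q/n^{1/3}\to\tau\in[0,\infty]$. For every $\alpha\in(0,1)$,*

$$
\begin{aligned}
\mathrm{Size}_n(p_{\rm IAD}\le\alpha)&\to\min\{1,\alpha M_\tau\},\\
\mathrm{Size}_n(p_{\rm Simes}\le\alpha)&\to\min\{1,\alpha M_\tau\},\\
\mathrm{Size}_n(p_{\rm EIAD}\le\alpha)&\to\min\{1,\tfrac23\alpha M_\tau\}.
\end{aligned}
$$

*All three limits are attained by a decision stump on a randomly chosen feature.*

**Remark 1 (What can be improved).** We have $M_0=1$ and $M_\tau>1$ for $\tau>0$. Passing to subsequences, IAD-C2ST with $Q\to\infty$ is uniformly asymptotically valid if and only if $\log Q=o(n^{1/3})$. For EIAD-C2ST, the condition can be relaxed exactly to $M_\tau\le3/2$.

When $\tau=0$, the Simes rule is valid, whereas any $p$-value bounded by $c\,p_{\rm Simes}$ with $c<1$ is invalid. Thus the smallest worst-case inflation among all asymptotically valid rules is $1$.

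We next consider general thresholds. The function

$$h(z)=\int_0^\infty xe^{xz-x^2/2}\,dx=1+\frac{z\Phi(z)}{\varphi(z)}$$

increases from $0$ to $\infty$. Hence, for $b\in(0,1)$, there is a unique $z_b$ such that $y_b(z)=\min\{1,h(z)/h(z_b)\}$ satisfies $\mathbb E\,y_b(Z)=b$. Put

$$V(b)=\mathbb E\,y_b(Z)^2.$$

**Theorem 3 (Sharp Thresholds for Corroborating Evidence).** *Let $n,Q\to\infty$ with $\log Q=o(n^{1/3})$.*

*(i) (Bound at every level.) For $b\in(0,1)$ and $a\in[0,b]$,*

$$\limsup_n\mathrm{Size}_n(\mathcal R_{a,b})\le2a+\Big(1-\frac{2a}b\Big)_+V(b).$$

*(ii) (First-order sharpness.) As $b\to0$, uniformly in $a\in[0,b]$, both $\liminf_n\mathrm{Size}_n(\mathcal R_{a,b})$ and $\limsup_n\mathrm{Size}_n(\mathcal R_{a,b})$ equal*

$$(1+o(1))\Big\{2a+\frac{2b}{\log(1/b)}\Big\}.$$

For a fixed $\theta\in[0,1)$, the thresholds

$$a=\frac{\theta\alpha}{2},\qquad b=\frac{(1-\theta)\alpha}{2}\log\frac1\alpha$$

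therefore have limiting worst-case size $(1+o(1))\alpha$ as $\alpha\to0$.

**Remark 2 (The extremal learners can also have power).** The learners in our lower bounds use only the minority training sample and their own seed. They thus belong to the full-refitting model of Zhou and Yu.

For $\tau<\infty$, they can be combined with any other nondegenerate learner. Fit that learner on half of a block, and use it only if its balanced accuracy on the other half exceeds $1/2+n^{-1/4}$. Under $H_0$, Hoeffding's inequality bounds the probability that any block switches by $O(Qe^{-c\sqrt n})=o(1)$, so the lower bounds persist. Under an alternative where that learner has a fixed advantage, the first block switches with probability tending to one, and the tests are consistent.

## 4 Numerical Illustration

The values below are rounded evaluations of the formulas, not simulations.

The constant $\kappa_Q$ equals $1.15$, $1.05$ and $1.01$ for $Q=4$, $19$ and $199$. Most of Hommel's factor thus disappears at moderate imbalance.

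Quadrature gives $V(0.07)\approx0.031$ and $V(0.10)\approx0.048$. For $\alpha=0.05$ and $\tau=0$, we obtain the following comparison.

| Rule | $a$ | $b$ | Arbitrary dependence | Limiting worst-case size |
|---|---|---|---|---|
| EIAD-C2ST | $1/60$ | $1/30$ | $0.050$ | exactly $1/30$ |
| Simes | $0.025$ | $0.05$ | $0.075$ | exactly $0.05$ |
| Raised second threshold | $1/60$ | $0.07$ | $0.087$ | at most $0.0496$ |
| Agreement only | $0$ | $0.10$ | $0.100$ | at most $0.048$ |

For $\pi_0=0.2$ and $\tau=1$, we have $M_\tau\approx1.93$. The limiting worst-case sizes of IAD-C2ST and EIAD-C2ST are then $0.097$ and $0.064$.

The most imbalanced simulation of Zhou and Yu has $n=50$ and $Q=199$, so that $\log Q/n^{1/3}\approx1.4$. The table should not be applied to such a design. Theorem 1 with exact blockwise $p$-values remains valid there.

## 5 Conclusion and Discussion

Under independent randomization, nondegenerate predictions and diverging imbalance, the two aggregation steps of EIAD-C2ST differ in how much they can be improved. The blockwise step is sharp: when $\log Q=o(n^{1/3})$ it exhausts the nominal level, and beyond that range it exceeds the level. Within that range, the orientation step leaves one third of the level unused. At small levels, its corroboration threshold can be raised by a logarithmic factor.

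Two questions remain open here. For $b>2a$, we determine the worst-case size only to first order as $b\to0$. For bounded $Q$, Theorem 1 gives an improvement that we do not claim is optimal.

## Appendix A. Auxiliary Results

We use four known results.

**(F1) Exchangeable Markov inequality** (Ramdas and Manole, 2023). If $e_1,\dots,e_Q\ge0$ are exchangeable, then $\mathbb P(\exists\,l\le Q:\ e_1+\dots+e_l\ge l)\le\mathbb Ee_1$.

**(F2) Ballot theorem** (Takács, 1967). If $N_1,\dots,N_Q$ are exchangeable nonnegative integers with average $\bar N$, then $\mathbb P(\exists\,l\le Q:\ N_1+\dots+N_l\ge l)=\mathbb E\min\{1,\bar N\}$.

**(F3) Moderate deviations** (Feller, 1943). Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with total variance one and $|\zeta_i|\le c/\sqrt n$. Uniformly for $0\le x\le cn^{1/4}$,

$$\mathbb P\Big(\sum_i\zeta_i>x\Big)=\bar\Phi(x)\exp\Big\{\frac{x^3}6\sum_i\mathbb E\zeta_i^3+O\Big(\frac{x^4}n+\frac{1+x}{\sqrt n}\Big)\Big\}.$$

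**(F4) Gaussian isoperimetry** (Borell, 1975), combined with the coarea formula. For a bounded Lipschitz function $k\ge0$ of a standard Gaussian vector,

$$\mathbb E|\nabla k|\ge\int_0^\infty\varphi\big(\Phi^{-1}(\mathbb P(k>s))\big)\,ds.$$

We also use the following consequence of Mills' ratio, valid for $x\ge0$ and bounded $\delta$:

$$\log\bar\Phi(x+\delta)-\log\bar\Phi(x)=-x\delta+O(|\delta|).\tag{5}$$

For a fixed classifier with $\pi=\mathcal P(f=-1)\in[\pi_0,1-\pi_0]$, put

$$\nu=\sqrt{\pi(1-\pi)},\qquad\gamma=\frac{1-2\pi}{\nu},\qquad S_f=\frac{\sqrt n(\pi-\hat\pi_X)}{\nu}.$$

Let $\lambda=\min\{\ell,\sqrt n\}$ and $\rho=\lambda^2/n+\lambda/\sqrt Q$. We always have $\rho=O(1)$. If $\tau<\infty$, then $\rho\to0$ and eventually $\lambda=\ell$. Define the event

$$\mathcal G_f=\big\{|\hat\pi_X-\pi|\le2\sqrt{\lambda/n},\ \ |\hat\pi_Y-\pi|\le2\sqrt{\lambda/m}\big\}.$$

Hoeffding's inequality gives $\mathbb P(\mathcal G_f^c)\le4e^{-8\lambda}$. All error terms below are uniform over classifiers and null distributions.

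**Lemma A.1 (Studentization).** *Let $n,Q\to\infty$. On $\mathcal G_f$ we have $S_f=O(\sqrt\lambda)$ and*

$$T_f=S_f+\frac{\gamma S_f^2}{2\sqrt n}+O(\rho/\sqrt\lambda).\tag{6}$$

*Uniformly for $0\le x\le\sqrt{3\lambda}$,*

$$\mathbb P\big(p_f\le\bar\Phi(x)\big)=\bar\Phi(x)\exp\Big\{\frac{\gamma x^3}{3\sqrt n}+O(\sqrt\rho)+o(1)\Big\}.\tag{7}$$

*Proof.* On $\mathcal G_f$, the numerator of $T_f$ multiplied by $\sqrt n$ is $\nu S_f+O(\sqrt{\lambda/Q})$. Its squared denominator multiplied by $n$ is

$$\nu^2\big(1-\gamma S_f/\sqrt n-S_f^2/n\big)+O(1/Q).$$

Expanding the inverse square root gives (6).

The map $s\mapsto s+\gamma s^2/(2\sqrt n)$ has derivative $1+o(1)$ for $s=O(\sqrt\lambda)$. Hence, on $\mathcal G_f$, the event $\{T_f\ge x\}$ lies between two events of the form

$$\Big\{S_f>x-\frac{\gamma x^2}{2\sqrt n}+O(\rho/\sqrt\lambda)\Big\}.$$

By (5), the shifted threshold contributes $\gamma x^3/(2\sqrt n)+O(\sqrt\rho)$ to the exponent. The third moments of the summands of $S_f$ add to $-\gamma/\sqrt n$, so (F3) contributes $-\gamma x^3/(6\sqrt n)+O(\sqrt\rho)$. If the threshold is negative, it is $o(1)$, and the central limit theorem applies instead. The resulting probabilities exceed $e^{-2\lambda}$ for large $n$, so $\mathcal G_f^c$ is negligible. ∎

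**Lemma A.2 (Independent Blocks).** *Let $Q\to\infty$ and let $g$ be continuous on $[0,3/2]$. Suppose that a nondecreasing function $F=F_Q$ satisfies*

$$\sup_{Q^{-3/2}\le y\le1}\Big|\frac{F(y)}y-g\Big(\frac{\log(1/y)}\ell\Big)\Big|\to0.\tag{8}$$

*Write $M=\int_0^1g$. For fixed $K$ and $t\in(0,1)$,*

$$\frac1C\int_0^{KQC}F\Big(\frac t{1+v}\Big)dv\to tM.\tag{9}$$

*If $p_1,\dots,p_Q$ are i.i.d. with distribution function $F$, then $\mathbb P(P\le t)\to\min\{1,tM\}$.*

*Proof.* For (9), substitute $1+v=e^{u\ell}$ and use $C\sim\ell\sim\log(1+KQC)$.

Let $e_q=\psi_t(p_q)$. The left side of (9) with $K=1$ is $\mathbb Ee_1$, so (2) and (F1) give the upper bound.

For $0<v\le Q$, (8) gives $\mathbb P(e_1\ge v)=O(1/(1+Cv))$. Thus $e_1\to0$ in probability and $\mathbb Ee_1^2/Q=O(1/C)$. By Chebyshev's inequality, the average of the $e_q$ tends to $tM$ in probability.

Fix $\varepsilon\in(0,1)$. Given the $e_q$, draw independent $N_q\sim\mathrm{Poisson}((1-\varepsilon)e_q)$. These variables are i.i.d., and $\bar N\to(1-\varepsilon)tM$ in probability. By (F2),

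$$\mathbb P(\exists\,l\le Q:\ N_1+\dots+N_l\ge l)\to\min\{1,(1-\varepsilon)tM\}.$$

On $\{P>t\}$, the $l$th partial sum is conditionally Poisson with mean below $(1-\varepsilon)l$. It therefore reaches $l$ with probability at most $e^{-\varepsilon^2l/2}$. For fixed $L$, also $\mathbb P(N_1+\dots+N_L\ge1)\to0$. Consequently

$$\liminf\mathbb P(P\le t)\ge\min\{1,(1-\varepsilon)tM\}-\sum_{l>L}e^{-\varepsilon^2l/2}.$$

Let $L\to\infty$ and then $\varepsilon\to0$. ∎

Finally, suppose that $P_1,P_2$ are independent, with $x_i=\mathbb P(P_i\le a)$ and $y_i=\mathbb P(P_i\le b)$. Then $\mathcal R_{a,b}$ has probability

$$\Psi=x_1+x_2+y_1y_2-x_1y_2-x_2y_1.\tag{10}$$

On the convex set $0\le x_i\le y_i\le1$, all partial derivatives of $\Psi$ lie in $[0,1]$. If $x_1=x_2=\min\{1,aw\}$ and $y_1=y_2=y=\min\{1,bw\}$ for some $w\ge0$, then

$$\Psi=\frac{2a}{b}\,y(1-y)+y^2.\tag{11}$$

## Appendix B. Proof of Theorem 1

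Let $R$ be the largest $k$ with $P_{(k)}\le k\alpha/K$, or $0$ if there is none. Let $R_i\ge1$ be the same quantity after replacing $P_i$ by $0$. If $R\ge1$, exactly $R$ indices satisfy $P_i\le R\alpha/K$, and each of them has $R_i=R$. Hence

$$\mathbf 1\{R\ge1\}\le\sum_{i=1}^K\frac{\mathbf 1\{P_i\le R_i\alpha/K\}}{R_i}.$$

Given $\mathcal D$, the variables $R_i$ and $P_i$ are independent. Moreover, for every $1\le k\le K$,

$$\frac{\psi_{k\alpha/K}(p)}k\le\frac{\min\{(\alpha/p-1)_+,\;KQC\}}{KC}.$$

The right side does not depend on $k$. Condition on $(\mathcal D,R_i)$ and apply (3). The $i$th summand then has expectation at most

$$\frac1{KC}\int_0^{KQC}F\Big(\frac\alpha{1+v}\Big)dv.$$

Summing proves (4). For $K=2$ and $F(y)=y$, the bound equals $\alpha\kappa_Q$, and clearly $\kappa_Q\to1$.

For $Q\ge2$ we have $C\ge1.32$ and $2Q=2e^C/(e\ell)\le1.07e^C$. Therefore

$$e^{-C}(1+2QC)\le0.27+1.07C<eC/2\le e^{C/2}.$$

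This is the inequality $\kappa_Q<3/2$. ∎

## Appendix C. Proof of Theorem 2

Since $\{p_{\rm EIAD}\le\alpha\}=\{p_{\rm Simes}\le2\alpha/3\}$, it suffices to prove the first two limits.

**Upper bound for $\tau<\infty$.** Let $F(y)$ be the supremum of $\mathbb P(p_f\le y)$ over $\pi\in[\pi_0,1-\pi_0]$. Each fitted classifier is independent of its held-out half, so $F$ bounds the distribution function of every blockwise $p$-value.

For $y=\bar\Phi(x)\in[Q^{-3/2},1/2]$, we have $x\le\sqrt{3\ell}$ and, uniformly,

$$\frac{x^2}{2\ell}=\frac{\log(1/y)}{\ell}+o(1).$$

The largest value of $\gamma$ is $\gamma_0$, attained at $\pi=\pi_0$. By (7), and by the central limit theorem for $y\ge1/2$, the function $F$ satisfies (8) with

$$g(u)=\exp\{\gamma_0(2\tau u)^{3/2}/3\}.$$

Now (4) and (9), with $K=1$ and $K=2$, give the upper bound $\alpha M_\tau$.

**The extremal learner.** Let each observation be a sequence $(\eta_j)_{j\ge1}$ of independent uniform variables on $[-1,1]$. The learner draws $J$ uniformly from $\{1,\dots,Q^3\}$ and predicts $-1$ exactly when $\eta_J\le2\pi_0-1$.

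With probability at least $1-1/Q$, the selected features are distinct within each orientation. Condition on this event. All $2Q$ blockwise $p$-values are then i.i.d., with $\pi=\pi_0$.

**Lower bound for $\tau<\infty$.** Their distribution function satisfies (8) with the same $g$. Lemma A.2 gives $\mathbb P(P_i\le t)\to\min\{1,tM_\tau\}$, which proves the first limit. For $b=2a=\alpha$, expression (11) equals $y$, which proves the second.

**The case $\tau=\infty$.** Use the same learner, let $F$ be the distribution function of $p_1$, and fix $t\in(0,1)$. We show that

$$\mathbb E\psi_t(p_1)=\frac tC\int_{t/(1+QC)}^t\frac{F(y)}{y^2}\,dy\to\infty.$$

If $\ell\le n^2$, restrict the integral to $y=\bar\Phi(x)$ with $\sqrt\lambda/2\le x\le\sqrt\lambda$. By (7), the expression is at least

$$c\,(\lambda/\ell)\exp(c\lambda^{3/2}/\sqrt n)$$

for some $c>0$. This diverges both when $\lambda=\ell$ and when $\lambda=\sqrt n$.

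If $\ell>n^2$, consider the event $\{\hat\pi_X=0,\ \hat\pi_Y\ge\pi_0/2\}$. For large $n$, its probability is at least $(1-\pi_0)^n/2$. On this event $p_1\le e^{-m\pi_0/4}\le t/(1+QC)$. Thus $\mathbb E\psi_t(p_1)\ge Q(1-\pi_0)^n/2\to\infty$.

Because $0\le\psi_t\le Q$, the variance of $Q^{-1}\sum_q\psi_t(p_q)$ is at most its mean. This average therefore exceeds $1$ with probability tending to one. By (2), $\mathbb P(P_i\le t)\to1$ for every $t$ and both $i$. ∎

## Appendix D. Proof of Theorem 3

### D.1 A Gaussian comparison

For $\sigma>0$, define

$$W_\sigma(z)=\frac2{\sigma^2}\int_0^\sigma xe^{xz-x^2/2}\,dx=\int_0^1e^{\sigma\sqrt u\,z-\sigma^2u/2}\,du.$$

This function is increasing, and $\mathbb EW_\sigma(Z)=1$. Integration by parts gives

$$W_\sigma''-zW_\sigma'=2W_\sigma-2e^{\sigma z-\sigma^2/2}\le2W_\sigma,\qquad h''-zh'=2h.\tag{12}$$

For $0\le k\le\sigma$ and $z\le\sigma-k$, we also have

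$$0\le1-\frac{\sigma^2W_\sigma(z)}{2h(z)}\le e^{-k^2/2}+\bar\Phi(k).\tag{13}$$

Indeed, the middle expression is an upper tail probability in an exponential family, so it increases with $z$. At $z=\sigma-k$ it equals $\{\varphi(k)+z\bar\Phi(k)\}/\{\varphi(z)+z\Phi(z)\}$, and the denominator is at least $\max\{\varphi(0),z\}$.

By (12), $\int_{-\infty}^zh\varphi=h'(z)\varphi(z)/2$. As $z\to\infty$,

$$h(z)\sim\frac z{\varphi(z)}\sim\frac1{\bar\Phi(z)},\qquad h'(z)\sim zh(z),\qquad\int_{-\infty}^zh^2\varphi\sim\frac z{\varphi(z)}.$$

Splitting the expectations that define $z_b$ and $V(b)$ at $z_b$, we obtain, as $b\to0$,

$$b\sim\frac{z_b\varphi(z_b)}2,\qquad V(b)\sim\frac{2\varphi(z_b)}{z_b}\sim\frac{2b}{\log(1/b)}.\tag{14}$$

**Lemma D.1 (Gaussian Comparison).** *Let $\Gamma$ be a standard Gaussian vector. Let $W$ be a finite convex combination of functions $W_\sigma(\langle\theta_j,\Gamma\rangle)$, where the $\theta_j$ are unit vectors. Then $\mathbb E\min\{1,bW\}^2\le V(b)$ for every $b\in(0,1)$.*

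*Proof.* Let $\mathcal L$ be the Ornstein–Uhlenbeck generator. We have $\mathbb EW=1$ and $|\nabla W|\le\sigma W$, and (12) gives $\mathcal LW\le2W$. Put $Y=\min\{1,bW\}$. Let $y(z)$ be its quantile at probability $\Phi(z)$, and let $A(z)=\int_{-\infty}^zy\varphi$.

Take $z<z'$ with $\Delta=y(z')-y(z)>0$, and set $k=\min\{\Delta,(y(z')-bW)_+\}$. This function is bounded and Lipschitz. Gaussian integration by parts gives

$$\mathbb E|\nabla k|^2=-b\,\mathbb E\langle\nabla k,\nabla W\rangle=b\,\mathbb E[k\,\mathcal LW]\le2\Delta\,\mathbb E[Y;\,Y<y(z')]\le2\Delta A(z').$$

For $0<s<\Delta$, the probability of $\{k>s\}$ lies in $[\Phi(z),\Phi(z')]$. Hence (F4) gives $\mathbb E|\nabla k|\ge\Delta\min_{[z,z']}\varphi$. The gradient vanishes almost everywhere outside $\{y(z)<Y<y(z')\}$, an event of probability at most $\Phi(z')-\Phi(z)$. By Cauchy–Schwarz,

$$\Delta\,\Big(\min_{[z,z']}\varphi\Big)^2\le2A(z')\{\Phi(z')-\Phi(z)\}.$$

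Thus $y$ is locally Lipschitz and $y'\varphi\le2A$ almost everywhere. In comparison, $y_b'\varphi=2A_b$ on $(-\infty,z_b)$, where $A_b(z)=\int_{-\infty}^zy_b\varphi$.

Let $D(z)=\int_z^\infty(y-y_b)\varphi$. We have $D\le0$ on $[z_b,\infty)$, and $D(-\infty)=\mathbb EY-b\le0$. If $D$ were positive somewhere, it would attain a positive maximum at some $z_1<z_b$, where $y(z_1)=y_b(z_1)$. Near $z_1$, almost everywhere,

$$(y-y_b)'\varphi\le2(A-A_b)=2\{D(-\infty)-D\}<0.$$

Then $y<y_b$, and hence $D'>0$, just to the right of $z_1$. This contradicts maximality, so $D\le0$ everywhere.

Since $y+y_b$ is nondecreasing, its upper level sets are half-lines, possibly empty or all of $\mathbb R$. Therefore

$$\mathbb EY^2-V(b)=\int_0^2\int_{\{y+y_b>s\}}(y-y_b)\varphi\,dz\,ds\le0.\qquad∎$$

### D.2 The upper bound

We may assume $a>0$, since the case $a=0$ follows by monotonicity. Fix $\varepsilon\in(0,1)$ and take $\sigma^2=2(1+\varepsilon)\ell$.

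**Step 1 (Dominating the merging rule).** For $t\in\{a,b\}$ and large $n$, we claim that on $\mathcal G_f$,

$$\psi_t(p_f)\le t(1+\varepsilon)^2W_\sigma(S_f)+\varepsilon.\tag{15}$$

Since $\ell=o(n^{1/3})$, (6) gives $T_f-S_f=o(\ell^{-1/2})$. Choose a constant $s_0>0$ with $1/\bar\Phi\le(1+\varepsilon/2)h$ on $[s_0,\infty)$, and put $s_1=\sqrt{(2+\varepsilon)\ell}$. Note that $\sigma-s_1\to\infty$. There are three cases.

- If $S_f\le s_0$, then $1/p_f$ is bounded, so $\psi_t(p_f)=O(1/C)\le\varepsilon$.
- If $s_0\le S_f\le s_1$, then (5) and (13) give $1/p_f\le(1+\varepsilon)^2\ell\,W_\sigma(S_f)$. The claim follows from $\psi_t(p)\le t/(\ell p)$.
- If $S_f\ge s_1$, then $W_\sigma(S_f)\ge W_\sigma(s_1)\sim h(s_1)/((1+\varepsilon)\ell)$, which eventually exceeds $Q/t$.

Let $\mu_i$ be the law of the first classifier of orientation $i$ given its training half, and set

$$\bar W_i=\int W_\sigma(S_f)\,\mu_i(df).$$

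For $0\le x\le\sigma$, boundedness of the summands gives $\mathbb Ee^{xS_f-x^2/2}=\exp\{O(\sigma^3/\sqrt n)\}$. Thus $\mathbb E\bar W_i=1+o(1)$. By (3) and (15),

$$\mathbb P(P_i\le t\mid\mathcal D)\le t\bar W_i+r_i,\qquad r_i=3\varepsilon\bar W_i+\varepsilon+Q\,\mu_i\{f:\mathcal G_f\text{ fails}\}.$$

Here $\mathbb Er_i\le4\varepsilon+o(1)$.

**Step 2 (Combining the orientations).** Apply (10) conditionally on $\mathcal D$. Capping each $\mathbb P(P_i\le t\mid\mathcal D)$ at $t\bar W_i$ lowers $\Psi$ by at most $2(r_1+r_2)$. By monotonicity, we may then raise the arguments to $x_i=\min\{1,a\bar W_i\}$ and $y_i=\min\{1,b\bar W_i\}$. These satisfy $x_i\ge(a/b)y_i$, so

$$\mathbb P(\mathcal R_{a,b}\mid\mathcal D)\le a(\bar W_1+\bar W_2)+\Big(1-\frac{2a}b\Big)_+\frac{y_1^2+y_2^2}2+2(r_1+r_2).\tag{16}$$

It remains to show that $\mathbb Ey_i^2\le V(b)+o(1)$, uniformly over learners.

**Step 3 (Passing to Gaussian variables).** Condition on the training half. For fixed $n$, the integrand $W_\sigma(S_f)$ is bounded. We may thus replace $\mu_i$ by the empirical measure of $N$ independent draws and let $N\to\infty$. It suffices to treat classifiers $f_1,\dots,f_N$, with an error that does not depend on $N$.

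The vector $(S_{f_j})_{j\le N}$ is a sum of $n$ independent centered vectors. Their coordinates have variance $1/n$ and are bounded by $O(n^{-1/2})$. We replace these vectors one at a time by Gaussian vectors with the same covariance. Put

$$L(s)=\log\Big\{\frac1N\sum_jW_\sigma(s_j)\Big\},$$

and let $\Theta$ be a function with three bounded derivatives.

For vectors $s,v$ and $r\in[0,1]$, let $\langle\cdot\rangle_r$ denote expectation over $(j,x)\in\{1,\dots,N\}\times[0,\sigma]$ with weight proportional to $xe^{x(s_j+rv_j)-x^2/2}$. The derivatives of $r\mapsto L(s+rv)$ are the cumulants of $U=xv_j$ under this law. Hence

$$\Big|\frac{d^3}{dr^3}\Theta(L(s+rv))\Big|\le c_\Theta\langle|U|^3\rangle_r\le c_\Theta\langle|U|^3e^{|U|}\rangle_0\langle e^{|U|}\rangle_0\le c_\Theta\langle|U|^3e^{2|U|}\rangle_0.$$

The second inequality uses Jensen's inequality. The third holds because increasing functions of $|U|$ are positively correlated.

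In each replacement, $s$ is the sum of the other vectors, so $\langle\cdot\rangle_0$ is independent of $v$. The last expression therefore has expectation $O(\sigma^3n^{-3/2})$, for both the original and the Gaussian vector. The Taylor terms of order at most two agree in expectation. The total error is thus $O(\sigma^3/\sqrt n)=o(1)$.

The function $u\mapsto\min\{1,be^u\}^2$ is a uniform limit of such functions $\Theta$. The final Gaussian vector has unit variances, so it can be written as $(\langle\theta_j,\Gamma\rangle)_j$ with unit vectors $\theta_j$. Lemma D.1 now gives $\mathbb Ey_i^2\le V(b)+o(1)$.

Take expectations in (16), let $n\to\infty$, and then let $\varepsilon\to0$. This proves (i). Together with (14), it also proves the upper bound in (ii).

### D.3 The lower bound

**The learner.** Fix constants $\sigma>0$ and $d\ge1$. An observation consists of a uniform vector $\xi\in\{\pm1\}^d$ and independent uniform variables $(\eta_j)_{j\ge1}$ on $[-1,1]$. Let $\theta$ be the direction of the sum of the $\xi$'s in the minority training sample, or a fixed unit vector if that sum vanishes. With $J$ uniform on $\{1,\dots,Q^3\}$, the learner outputs

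$$f=\operatorname{sign}\big(\eta_J+r\langle\theta,\xi\rangle\big),\qquad r=\frac{\sigma}{\sqrt{2\ell}}.$$

By symmetry $\pi=1/2$, and Assumptions 1–2 hold.

**Conditional tails.** Condition on all the $\xi$'s, and on the selected features being distinct within each orientation. The latter event has probability tending to one. The orientations are now independent, and the $p$-values within each are i.i.d.

In orientation $i$, define the following sums over the held-out minority sample:

$$Z_i=n^{-1/2}\sum\langle\theta,\xi\rangle,\qquad v_i=n^{-1}\sum\langle\theta,\xi\rangle^2.$$

Unconditionally, $Z_i=O_{\mathbb P}(1)$ and $v_i\to1$ in probability. The sum of $\langle\theta,\xi\rangle$ over the held-out majority sample is $O_{\mathbb P}(\sqrt m)$.

Consider any sequence of conditioning values along which $Z_i\to z_i$, $v_i\to1$, and the majority sums are $O(\sqrt m)$. For large $n$ we have $r\sqrt d\le1$, so $\mathbb E(f\mid\xi)=r\langle\theta,\xi\rangle$. Hence $S_f=n^{-1/2}\sum f$ has conditional mean $rZ_i$ and variance $1-r^2v_i$.

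The conditional means of $\hat\pi_X$ and $\hat\pi_Y$ are eventually within $\sqrt{\ell/n}$ and $\sqrt{\ell/m}$ of $1/2$. By Hoeffding's inequality, $\mathcal G_f$ fails with conditional probability at most $4Q^{-2}$. Therefore (6), (F3) and (5) give, uniformly for $0\le x\le\sqrt{3\ell}$,

$$\mathbb P\big(p_f\le\bar\Phi(x)\mid\xi\big)\sim\bar\Phi\Big(\frac{x-rZ_i}{\sqrt{1-r^2v_i}}\Big)\sim\bar\Phi(x)\,e^{rxz_i-r^2x^2/2}.$$

The central limit theorem covers $x<0$. Thus (8) holds with $g(u)=e^{\sigma\sqrt u\,z_i-\sigma^2u/2}$. Lemma A.2 and tightness yield

$$\mathbb P(P_i\le t\mid\xi)=\min\{1,tW_\sigma(Z_i)\}+o_{\mathbb P}(1).$$

**Coupling the orientations.** As $n\to\infty$, the pair $(Z_1,Z_2)$ converges in law to

$$\Big(\frac{\langle\Gamma,\Gamma'\rangle}{|\Gamma|},\ \frac{\langle\Gamma,\Gamma'\rangle}{|\Gamma'|}\Big),$$

where $\Gamma,\Gamma'$ are independent standard Gaussian vectors in $\mathbb R^d$. As $d\to\infty$, this law converges to that of $(Z,Z)$. Every $d$ is allowed in the supremum, so (10) and (11) give

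$$\liminf_n\mathrm{Size}_n(\mathcal R_{a,b})\ge\frac{2a}b\,\mathbb E[Y(1-Y)]+\mathbb EY^2,\qquad Y=\min\{1,bW_\sigma(Z)\}.\tag{17}$$

**Choosing $\sigma$.** For small $b$, take $\sigma=z_b+\sqrt{z_b}$. By (14), $h(z_b)\sim\sigma^2/(2b)$. Hence (13) gives

$$bW_\sigma(z)=(1+o(1))\,\frac{h(z)}{h(z_b)}\quad\text{uniformly for }z\le z_b.$$

Since $W_\sigma$ is increasing, $Y=(1+o(1))\,y_b(Z)$ uniformly. It follows that $\mathbb EY\sim b$ and $\mathbb EY^2\sim V(b)=o(b)$. The right side of (17) is therefore

$$(1+o(1))\,2a+(1+o(1))\,\frac{2b}{\log(1/b)},$$

with error terms that do not depend on $a$. This proves (ii). ∎
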